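# A Short Proof That the Respondent's Problem Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalization-based privacy-preserving data collection, a respondent looks for an anonymous tuple that meets a privacy threshold with the least loss of information. Zhang and Zhang stated that this respondent's problem (RP) is NP-hard, as is its version with a fixed sensitive value (RP-FixSA). We prove both statements by one short reduction in their model of taxonomies with weighted leaves. The reduction uses two-valued attributes, one collected tuple and the threshold 1/2. It applies to every measure of information loss, because it shows that even the existence of a protecting tuple is NP-hard to decide. Two optional variants show that hardness persists with weights at most 3 and, for the leaf-count loss with general weights, when a protecting tuple is known in advance.

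## 1 Introduction

Suppose that Alice is filling in an on-line health survey with one sensitive yes/no question. She may give or withhold each of her answers, and she wants an observer to do no better than a coin toss on the sensitive one. One earlier record could be hers, and it says "yes". If she withholds her sensitive answer, her own record counts slightly toward "no", which is slightly more common in the population. Each other answer she gives multiplies the influence of her record by a known factor. To cancel the earlier record exactly, she must choose factors with a prescribed product.

This is the NP-complete Subset Product problem. We turn the observation into a proof of the main theorem of Zhang and Zhang [1, Theorem 2 and Corollary 2].

### 1.1 Our Contributions

1. We prove that RP-FixSA and RP are NP-hard, with leaf weights written in binary. One instance serves both problems, and its correctness comes down to one identity, Eq. (5). The proof needs no logarithms, rounding or comparison of losses, and it uses no result of [1].
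2. We show that large weights can be avoided if larger taxonomies and more collected tuples are allowed. RP is NP-hard when all weights are 1. RP-FixSA is NP-hard when all weights are 1 except for a single 3.
3. For the leaf-count loss suggested in [1], with rational weights and threshold, we show that both problems remain NP-hard when a protecting tuple is given.

The first item is the complete proof of the theorem. The other two are strengthenings that the reader may skip.

### 1.2 Related Work

The closest work is [1], to which the model and the two hardness statements are due. That paper defers its proofs to a full version. We could not obtain that version and know of no other proof, so we cannot offer a line-by-line comparison. Our argument departs from the outline in [1] in two respects. First, the outline divides sensitive values into eight classes to bound the contribution of a tuple, whereas we need one equation. Second, it passes from RP-FixSA to RP as a further step, whereas our two problems have identical solutions.

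The encoding of exact covers by products of primes is the classical hardness proof for Subset Product, which Garey and Johnson credit to Yao [2, problem SP14]. We include it for completeness. The encoding by reciprocals of primes in Section 3.3 follows Wojtczak [3], and the first-order expansion of a product used there is a standard device. Hardness is also known for k-anonymity [4] and ℓ-diversity [5]. Those results concern grouping the rows of a whole table, while RP changes a single row.

### 1.3 Road Map

Section 2 recalls the model. Section 3.1 contains the proof, and Sections 3.2 and 3.3 give the variants. Section 4 closes the paper.

## 2 Respondent's Problem

The model in this section is that of [1]. A tuple has quasi-identifier attributes $QI=\{A_1,\dots,A_n\}$ and a sensitive attribute $SA$. Each attribute has a *taxonomy*, an explicitly given rooted tree whose nodes are its values. We write $*$ for a root. Leaves carry positive weights, which describe the distribution of the attribute, and $l(x)$ is the total weight of the leaves under $x$.

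A value $x$ *covers* $y$, written $x\succeq y$, if $x$ is $y$ or an ancestor of $y$. Tuples are compared componentwise. A respondent holds a tuple $o$ of leaves and sees a multiset $G$ of collected tuples.

### 2.1 Linking Probability

Let $G_o$ consist of the tuples $g\in G$ with $g[QI]\succeq o[QI]$. For such a tuple $g$, an SA leaf $c$ and an SA value $x$, put

$$\phi_{QI}(o,g)=\prod_{i=1}^n\frac{l(o[A_i])}{l(g[A_i])},\qquad 
\phi_{SA}(c,x)=\begin{cases}l(c)/l(x)&\text{if }x\succeq c,\\ 0&\text{otherwise.}\end{cases}$$

After the respondent submits $t\succeq o$, the adversary links her to $c$ with probability

$$Pr[c]=\frac{\hat f_c}{\sum_{g\in G_o\cup\{t\}}\phi_{QI}(o,g)},\qquad 
\hat f_c=\sum_{g\in G_o\cup\{t\}}\phi_{QI}(o,g)\,\phi_{SA}(c,g[SA]).\tag{1}$$

These probabilities sum to 1, since $\sum_c\phi_{SA}(c,x)=1$ for every $x$.

**Definition 1.** *Given a threshold $\tau$, a tuple $t\succeq o$* protects *$o$ if $Pr[c]\le 1-\tau$ for every SA leaf $c$.*

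### 2.2 Loss of Information

The loss of a tuple is $L(t)=\sum_A L(t[A])$, summed over all attributes. The model leaves the loss of a value open. The example given in [1], which we call the *leaf-count loss*, is $L(x)=(I(x)-1)/I(*)$, where $I(x)$ is the number of leaves under $x$.

### 2.3 Problem Statement

Given the taxonomies, $o$, $G$ and $\tau$, RP asks for a protecting tuple of minimum loss. RP-FixSA is also given an SA value $v\succeq o[SA]$. It asks for a tuple $t\succeq o$ of minimum loss such that $t[SA]=v$ and

$$\phi_{QI}(o,t)\,\bigl(\phi_{SA}(c,v)+\tau-1\bigr)\le M_c\quad\text{for every leaf } c \text{ under } v,\tag{2}$$

where $M_c=\sum_{g\in G_o}\phi_{QI}(o,g)\bigl(1-\tau-\phi_{SA}(c,g[SA])\bigr)$. Inequality (2) is $Pr[c]\le1-\tau$ with the denominator of (1) cleared. For $v=*$, therefore, (2) says exactly that $t$ protects $o$.

A tuple is *feasible* for a problem if it satisfies that problem's constraints. If deciding the existence of a feasible tuple is NP-hard, then so is finding an optimal one. This holds even for solvers that are required to work only on feasible instances: run the solver up to its time bound and check its output with (1).

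## 3 Analysis

We use one hardness result. *Exact Cover by 3-Sets* (X3C) is NP-complete [2, problem SP2]. Its input consists of three-element sets $S_1,\dots,S_n$, $n\ge1$, whose union we may take to be $\{1,\dots,m\}$. It asks for an *exact cover*, that is, an index set $J$ such that each element lies in exactly one $S_i$ with $i\in J$. We also use Chebyshev's bound that the $k$-th prime is $O(k\log k)$, so the first $k$ primes can be listed in time polynomial in $k$.

### 3.1 Theoretical Results

**Theorem 1.** *For every loss measure, RP-FixSA is NP-hard. With integer weights written in binary, it is NP-hard even to decide whether a feasible tuple exists when every taxonomy has two leaves, $|G|=1$ and $\tau=1/2$.*

*Proof.* Given an X3C instance, let $p_1,\dots,p_m$ be the first $m$ odd primes, and put $s_i=\prod_{u\in S_i}p_u$ and $K=p_1\cdots p_m$. By unique factorization,

$$J\text{ is an exact cover}\iff\prod_{i\in J}s_i=K.\tag{3}$$

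Each taxonomy consists of a root and two leaves. The leaves of $A_i$ are $0$ and $1$, with weights $1$ and $s_i-1$. The leaves of $SA$ are $a$ and $b$, with weights $K+1$ and $K-1$. Let

$$o=\langle0,\dots,0,b\rangle,\qquad G=\{\langle *,\dots,*,b\rangle\},\qquad \tau=1/2,\qquad v=*.$$

Since $m\le3n$, all weights have $O(n\log n)$ bits, and the construction takes polynomial time.

Let $P=s_1\cdots s_n$. For $t\succeq o$, let $w(t)$ be the product of the $s_i$ over the attributes that $t$ *keeps*, meaning those with $t[A_i]=0$. Every other $A_i$ contributes a factor $1/s_i$ to $\phi_{QI}$, so

$$\phi_{QI}(o,t)=w(t)/P.\tag{4}$$

The collected tuple keeps nothing and has $w=1$.

As $Pr[a]+Pr[b]=1$ and $\tau=1/2$, the tuple $t$ protects $o$ if and only if $\hat f_a=\hat f_b$. When $t[SA]=*$,

$$P\,(\hat f_a-\hat f_b)=w(t)\,\frac{(K+1)-(K-1)}{2K}-1=\frac{w(t)}{K}-1.\tag{5}$$

So such a tuple is feasible if and only if $w(t)=K$. By (3), this means that the kept attributes form an exact cover. Any set of attributes may be kept, so a feasible tuple exists if and only if an exact cover does. ∎

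**Corollary 1.** *Theorem 1 also holds with RP in place of RP-FixSA.*

*Proof.* In the same instance, the only other choice is $t[SA]=b$. It gives $Pr[b]=1$ and does not protect $o$. Hence the two problems have the same feasible tuples. ∎

This completes the proof of the theorem of [1]. An approximation algorithm must also return a feasible tuple, so neither problem has a polynomial-time approximation within any factor unless P = NP.

*Example 1.* The construction makes sense for any integers $s_i,K\ge2$. Take $(s_1,s_2,s_3)=(6,15,5)$ and $K=30$. The collected tuple has $\phi_{QI}=1/450$, and $t=\langle0,*,0,*\rangle$ has $\phi_{QI}=1/15$. Then $\hat f_a=\frac1{15}\cdot\frac{31}{60}=\frac{31}{900}$ and $\hat f_b=\frac1{15}\cdot\frac{29}{60}+\frac1{450}=\frac{31}{900}$. Thus $t$ protects $o$, in agreement with $6\cdot5=30$.

### 3.2 Use Small Weights

The large number $K$ can be moved from the weights into the collected data.

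**Theorem 2.** *For $\tau=1/2$ and taxonomies of height one, it is NP-hard to decide whether a feasible tuple exists*

*(a) for RP, when all leaf weights are 1;*

*(b) for RP-FixSA, when one SA leaf has weight 3 and all other leaves have weight 1.*

*Proof.* Take $s_1,\dots,s_n$ and $K$ as before, and let $r$ be the number of binary digits of $K$. Add $r$ new QI attributes with $s_{n+1}=\dots=s_{n+r}=2$. Now let each $A_i$ have $s_i$ leaves of weight 1, one of which is $o[A_i]=0$. These taxonomies have polynomial size because $s_i\le p_m^3$. Eq. (4) still holds, with $P$ and $w$ taken over all $n+r$ attributes.

The SA leaves are again $a$ and $b$. For each term $2^j$ in the binary expansion of $K$, put into $G$ the tuple with SA value $b$ that keeps the first $j$ new attributes and no others. Then $\sum_{g\in G}w(g)=K$, and so

$$P\,(\hat f_a-\hat f_b)=w(t)\bigl(\phi_{SA}(a,t[SA])-\phi_{SA}(b,t[SA])\bigr)-K.$$

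As before, $t$ protects $o$ exactly when this expression vanishes.

For (a), give $a$ and $b$ weight 1 and set $o[SA]=a$. The expression vanishes exactly when $t[SA]=a$ and $w(t)=K$. For (b), give $a$ and $b$ weights 3 and 1, and set $o[SA]=b$ and $v=*$. It then vanishes exactly when $w(t)=2K$.

The possible values of $w(t)$ are $2^j\prod_{i\in J}s_i$ with $0\le j\le r$ and $J\subseteq\{1,\dots,n\}$. Since $K,s_1,\dots,s_n$ are odd, (3) shows that each of the two equations is solvable if and only if an exact cover exists. ∎

### 3.3 Optimize When Protection Is Easy

The instances above make protection itself hard. In the next one, protection is easy and the constraint of RP-FixSA is a single upper bound on $\phi_{QI}$. Moreover, $G$ arises from an actual run of the collection process.

**Theorem 3.** *With the leaf-count loss, and with rational weights and threshold written in binary, RP-FixSA and RP are NP-hard even when a feasible protecting tuple is given. One may also require that $v=o[SA]$ and that $G$ consist of the optimal tuple of a first respondent who used the same threshold.*

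*Proof.* Given an X3C instance, let $q_1,\dots,q_m$ be the first $m$ primes above $2m$. They are among the first $3m$ primes, so they are $O(m\log m)$. Put

$$D=\prod_{u=1}^m q_u,\quad B=\sum_{u=1}^m\frac1{q_u}<\frac12,\quad \varepsilon=\frac1{2^nD},\quad N_i=\prod_{u\in S_i}q_u,\quad c_i=\sum_{u\in S_i}\frac1{q_u}.$$

*Construction.* Attribute $A_i$ has $N_i$ leaves. Its only internal node besides the root covers $1+N_ic_i$ of them, including the leaf $0$. This count is an integer below $N_i$. The three values covering $0$ thus have losses $0$, $c_i$ and $1-1/N_i>B$. Give leaf $0$ weight 1 and every other leaf weight $\varepsilon/N_i$. Then $l(x)=1+\varepsilon L(x)$ for every $x\succeq0$.

The root of $SA$ has two children: a leaf $a$, and a node $b$ with three leaves $b_1,b_2,b_3$. All four leaves have weight 1. Let

$$o=\langle0,\dots,0,a\rangle,\quad G=\{\langle0,\dots,0,b\rangle\},\quad v=a,\quad 1-\tau=\frac1{2+\varepsilon B}.$$

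The construction takes polynomial time. Since $1/3<1-\tau<1$, the tuple in $G$ is the optimal one for a first respondent $\langle0,\dots,0,b_1\rangle$.

*Feasible tuples.* Let $t\succeq o$ have $t[SA]=a$, and write $Q=1/\phi_{QI}(o,t)=\prod_i(1+\varepsilon L(t[A_i]))$. Then $Pr[b_j]<1/3$ and $Pr[a]=1/(1+Q)$. So, in either problem, $t$ is feasible if and only if $Q\ge1+\varepsilon B$. The expansion of $Q$ has fewer than $2^n$ terms of degree at least two in $\varepsilon$, each between $0$ and $\varepsilon^2$. Therefore

$$1+\varepsilon L(t)\le Q<1+\varepsilon\bigl(L(t)+1/D\bigr).$$

Both $L(t)$ and $B$ are multiples of $1/D$, so $t$ is feasible if and only if $L(t)\ge B$. In particular, $\langle*,\dots,*,a\rangle$ is feasible and protects $o$. Tuples with $t[SA]=*$ have loss at least $3/4>B$. Hence, in both problems, the optimum is at most $B$ if and only if some $t\succeq o$ with $t[SA]=a$ has loss exactly $B$.

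*Tuples of loss $B$.* Such a tuple contains no root, so it exists if and only if $\sum_{i\in J}c_i=B$ for some $J$. Let $d_u$ count the sets $S_i$, $i\in J$, that contain $u$. The equation becomes

$$\sum_{u=1}^m(d_u-1)\,\frac{D}{q_u}=0.$$

An exact cover satisfies it. Conversely, reducing it modulo $q_u$ gives $d_u\equiv1\pmod{q_u}$, so $d_u\ge1$ for all $u$. Every term is then nonnegative, which forces every $d_u=1$. Thus the optimum is at most $B$ if and only if an exact cover exists. ∎

## 4 Conclusions

At threshold 1/2, protecting a two-valued sensitive attribute means balancing two estimates exactly, and the respondent's contribution to the balance is a product over the attributes she keeps. These two facts give the NP-hardness of RP-FixSA and RP in the model of [1], for every loss measure. RP stays hard when all weights are 1. Our proofs for RP-FixSA use at least one unequal weight, as the model permits, and we make no claim about its restriction to equal weights.

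## References

1. Zhang, L., Zhang, W.: Generalization-based privacy-preserving data collection. In: Song, I.-Y., Eder, J., Nguyen, T.M. (eds.) DaWaK 2008. LNCS, vol. 5182, pp. 115–124. Springer (2008)
2. Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W.H. Freeman (1979)
3. Wojtczak, D.: On strong NP-completeness of rational problems. arXiv:1802.09465 (2018)
4. Meyerson, A., Williams, R.: On the complexity of optimal k-anonymity. In: ACM Symposium on Principles of Database Systems (2004)
5. Xiao, X., Yi, K., Tao, Y.: The hardness and approximation algorithms for ℓ-diversity. arXiv:0912.5426 (2009)
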